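\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eop}{\hspace*{\fill}$\Box$}

\begin{document}

\begin{center}
{\Large\bf Pointwise minimax estimation of the density of regression errors
under an arbitrary design, and the cost of trimming}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the model $Y=m(X)+\varepsilon$ with covariates in $[0,1]^d$ and a
regression function of known H\"older smoothness $\alpha$. The errors are
centered, are independent of the covariates, and have bounded variance and a
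density $f$ with two bounded derivatives. The covariates are independent but
otherwise arbitrary, so the design may be deterministic, replicated or singular.
For each such design we determine the minimax mean square error for $f$ at a
point, up to constants that do not depend on the design. It is given by the
bias--variance trade-off of a kernel estimator, with $n$ replaced by an explicit
effective sample size. This characterizes the covariate laws that allow the rate
$n^{-2/5}$. We also prove an efficiency bound for regular estimators at
bandwidths of order $n^{-1/5}$. For finite mixtures of regular laws of dimensions
other than $3\alpha$, it shows that the variance factor $1/\PP(X\in\cX_0)$ of a
trimmed kernel estimator is exactly optimal, where $\cX_0$ is the part of the
design of dimension less than $3\alpha$.
\end{abstract}

\section{Introduction}

Suppose that we observe $(X_1,Y_1),\ldots,(X_n,Y_n)$, where $X_i\in[0,1]^d$ and
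\begin{equation}\label{model}
Y_i=m(X_i)+\varepsilon_i .
\end{equation}
The function $m$ is unknown, and the errors are i.i.d., centered and independent
of the covariates. The target is the value $f(e)$ of the error density at a given
point $e$. If the errors were observed, two bounded derivatives of $f$ would give
the rate $n^{-2/5}$. A residual can replace an error only where the covariates are
dense enough to locate $m$. We ask which observations carry information about
$f(e)$, and how much.

Samb (2011) applies a kernel $K_1$ with bandwidth $b_1$ to leave-one-out
Nadaraya--Watson residuals computed with bandwidth $b_0$, and keeps only the
covariates in a fixed inner set $\cX_0$. When $m$, $f$ and the design density are
twice differentiable, the resulting bound is $n^{-2/5}$ for $d\le2$ and
$n^{-6/(2d+11)}$ for $d\ge3$. Under further bandwidth conditions, the estimator is
asymptotically normal with variance
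\begin{equation}\label{sambvar}
\frac{1}{nb_1}\,\frac{f(e)}{\PP(X\in\cX_0)}\int K_1^2(v)\,dv .
\end{equation}
Earlier, Cheng (2005) obtained asymptotic normality by sample splitting. For one
covariate, Efromovich (2005) shows that residuals match the true errors in
integrated risk, and Plancade (2009) bounds the pointwise risk by the larger of a
density rate and a regression rate. Devroye, Felber, Kohler and Krzy\.zak (2012)
prove $L_1$ consistency without conditions on the form of $f$. Gy\"orfi and Walk
(2013) show that a partitioning first step does not affect the rate when $d\le3$.
These papers give no lower bound beyond the one for observed errors.

More is known about the error variance. Lower bounds based on priors for $m$ are
given by Wang, Brown, Cai and Levine (2008) for a regular grid, and by Shen, Gao,
Witten and Han (2020) and Aronow and Lopatto (2026) for random designs. Their rates
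show that the design matters. For the estimation of $m$ itself, Ga\"iffas (2005)
obtains rates that depend on the local mass of a degenerate design. We know of no
result that gives the risk for the error density design by design.

We prove two such results, for $m$ in a H\"older ball of order $\alpha$ and $f$ with
two bounded derivatives. Let $\mu(B)$ be the expected number of covariates in $B$.
The first result is that the minimax mean square error is of order
\begin{equation}\label{formula}
\rho_n=\inf_{b_1>0}\left[b_1^4+\frac{1}{b_1n^*(b_1)}\right],\qquad
n^*(b_1)=\int\exp\left(-\inf_{b_0>0}\left[\frac{b_0^\alpha}{b_1}
+\frac{1}{b_1^2\,\mu(B(x,b_0))}\right]\right)\mu(dx).
\end{equation}
This holds for every design with independent covariates. The constants are free of
the design, and no logarithm is lost. The second result is an efficiency bound for
estimators that are asymptotically normal uniformly over the model, when
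$b_1\asymp n^{-1/5}$. It identifies the designs for which the factor
$1/\PP(X\in\cX_0)$ in (\ref{sambvar}) can be removed, and gives designs for which
this factor is the best possible. In the case $\alpha=2$ with a bounded design
density, the variance of the estimator based on the true errors is attainable
exactly when $d\le5$, and its rate exactly when $d\le6$.

Several ingredients come from elsewhere. A frequency-dependent sample size appears
in heteroscedastic deconvolution with known noise laws (Delaigle and Meister, 2008).
Our estimator uses polynomials of growing degree, as in Lepski, Nemirovski and
Spokoiny (1999), and truncates products across resolution levels, as in Smolyak
(1963) and Robins, Li, Tchetgen and van der Vaart (2008). It also uses the median of
means (Nemirovsky and Yudin, 1983) and barycentric spanners (Awerbuch and Kleinberg,
2008). That a random shift hides the phase of a narrow-band signal from its low
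moments is familiar in multi-reference alignment (Bandeira, Niles-Weed and Rigollet,
2020). We combine this idea with a cumulant bound of F\'eray, M\'eliot and Nikeghbali
(2016). The efficiency bound follows the principle of Le Cam and Yang (1988) that,
after a loss of information, the score is replaced by its conditional mean.

Section 2 defines the estimators and Section 3 lists the assumptions. The theorems
are stated in Section 4 and applied to three kinds of designs in Section 5. Section 6
concludes. The theorems are proved in Section 7 and the lemmas in the appendix.

\section{Construction of the estimators and notations}

Distances in $\mathbb{R}^d$ are taken in the maximum norm $|\cdot|$, and $B(x,b)$ is
the closed ball. The \emph{design measure} is $\mu(B)=\sum_{i=1}^n\PP(X_i\in B)$. For
$x\in[0,1]^d$ and $h>0$, put
\[
\tau(x,h)=\inf_{b>0}\left[\frac{b^\alpha}{h}+\frac1{h^2\mu(B(x,b))}\right],
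\qquad n^*(h)=\int\exp(-\tau(x,h))\,\mu(dx),
\]
and define $\rho_n$ by (\ref{formula}). Thus $\tau$ compares the bias of a local fit
of $m$ with $h$, and its variance with $h^2$. One term in the bracket increases with
$b$ and the other decreases. Hence, for every $b>0$,
\begin{equation}\label{twoside}
\min\left\{\frac{b^\alpha}{h},\frac1{h^2\mu(B(x,b))}\right\}\le\tau(x,h)\le
\frac{b^\alpha}{h}+\frac1{h^2\mu(B(x,b))}.
\end{equation}
The definition also gives
\begin{equation}\label{scale}
A^{-2}\tau(x,h)\le\tau(x,Ah)\le A^{-1}\tau(x,h),\qquad A\ge1 .
\end{equation}
So $h^5n^*(h)$ increases continuously from $0$ to $\infty$. We define $h_n$ by
$h_n^5n^*(h_n)=1$. Treating $b_1\ge h_n$ and $b_1\le h_n$ separately shows that
$h_n^4\le\rho_n\le2h_n^4$. We shall also use
\[
\tau_s(h)=\left(n^\alpha h^{2\alpha+s}\right)^{-1/(\alpha+s)},\qquad
\gamma=\min\left\{\frac15,\frac{\alpha}{2\alpha+d}\right\}.
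\]
If $\mu(B(x,b))\asymp nb^s$ for $b\le1$, and $h\ge1/n$, then (\ref{twoside}) with
$b=(nh)^{-1/(\alpha+s)}$ gives $\tau(x,h)\asymp\tau_s(h)$.

\paragraph{First step.}
Let $p$ be the dimension of the space of polynomials in $d$ variables of degree less
than $\alpha$. A set $\sigma$ of $p$ indices is a \emph{stencil} for a disjoint set
$I$ of indices if there are $\lambda_{ik}\in[-1,1]$ such that
$P(X_i)=\sum_{k\in\sigma}\lambda_{ik}P(X_k)$ for all these polynomials $P$ and all
$i\in I$. Its \emph{prediction} of $m(X_i)$ is $\sum_{k\in\sigma}\lambda_{ik}Y_k$. By
Lemma \ref{stencil}, stencils can be extracted one after another from any
configuration of covariates, each serving all the indices that remain.

\paragraph{A trimmed kernel estimator.}
Let $\cX_0$ be a union of disjoint cubes of side $b_0$. In each cube, extract some
stencils and let $\widehat m_i$ be the average of their predictions. Let $I$ be a set
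of remaining indices with covariates in $\cX_0$. With
$\widehat\varepsilon_i=Y_i-\widehat m_i$, define
\begin{equation}\label{fhat}
\widehat f_n(e)=\frac1{|I|b_1}\sum_{i\in I}
K_1\left(\frac{\widehat\varepsilon_i-|I|^{-1}\sum_{k\in I}\widehat\varepsilon_k-e}{b_1}\right).
\end{equation}

\paragraph{A corrected estimator.}
Reaching $\rho_n$ for every design requires handling residuals whose error exceeds the
second-step bandwidth $h$. A \emph{block} is a set $S_0$ of $N$ indices whose covariates
lie in a cube $Q_0$ of side $b_0$. Fix an integer $q\ge2$. For $j=0,\ldots,q$, do the
following.
\begin{itemize}
\item Extract $5q\lfloor|S_j|/(10pq)\rfloor$ stencils from $S_j$, and divide them into
$5q$ groups of equal size. These are the groups of level $j$.
\item Cut $Q_j$ into $2^d$ equal cubes. Let $Q_{j+1}$ be one that holds the largest
number of remaining indices, and let $S_{j+1}$ be the set of those indices.
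\end{itemize}
Then choose disjoint sets $I,I'\subset S_{q+1}$ of size $\lfloor|S_{q+1}|/2\rfloor$.
For $i\in I\cup I'$, let $A_{\ell j}(i)$ be the average prediction of $m(X_i)$ in
group $\ell$ of level $j$. The pilot estimate $\widetilde m_i$ is the median of the
$4q-1$ values $A_{\ell0}(i)$, $q<\ell<5q$. For $\ell\le q$, put
$\Delta_{\ell0}(i)=A_{\ell0}(i)-\widetilde m_i$ and
$\Delta_{\ell j}(i)=A_{\ell j}(i)-A_{\ell,j-1}(i)$, $1\le j\le q$. The $k$th power of
$m(X_i)-\widetilde m_i$ is estimated by
\[
\widehat P_0(i)=1,\qquad
\widehat P_k(i)=\sum_{j_1+\cdots+j_k\le q}\Delta_{1j_1}(i)\cdots\Delta_{kj_k}(i),
\quad 1\le k\le q .
\]
Let $K$ be the probability density proportional to $(\sin(v/4)/v)^4$, and let
$\psi(y)=h^{-1}K((y-e)/h)$. For $i\in I$, set
\begin{equation}\label{Vi}
V_i=\sum_{k=0}^q\frac{(-1)^k}{k!}\widehat P_k(i)\,\psi^{(k)}(Y_i-\widetilde m_i)
-\widehat\beta\,\psi^{(1)}(Y_i-\widetilde m_i),\qquad
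\widehat\beta=\frac1{|I'|}\sum_{k\in I'}\left(Y_k-A_{1q}(k)\right).
\end{equation}
For $i\in I'$, exchange the roles of $I$ and $I'$. The \emph{block estimator} is the
average of the $V_i$ over $I\cup I'$. The estimator $\check f_n(e)$ is the average of
the block estimators over disjoint blocks. The blocks, $h$ and $q$ are specified in the
proof of Theorem \ref{main}.

\section{Assumptions}

The constants $\alpha>0$ and $L\ge2$, the dimension $d$ and the point $e$ are fixed.
Let $\alpha_0$ be the largest integer less than $\alpha$.

\medskip\noindent
$\bf(A_1)$ {\it The covariates $X_1,\ldots,X_n$ are independent and take values in
$[0,1]^d$.}

\medskip\noindent
$\bf(A_2)$ {\it The function $m$ belongs to the class $\cM$ of functions on $[0,1]^d$
whose partial derivatives of orders $0,\ldots,\alpha_0$ are bounded by $L$, those of
order $\alpha_0$ being $(\alpha-\alpha_0)$-H\"older with constant $L$.}

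\medskip\noindent
$\bf(A_3)$ {\it The errors are i.i.d.\ and independent of the covariates. Their density
belongs to the class $\cF$ of twice continuously differentiable densities with mean
zero, variance at most $L$, and $\|f^{(k)}\|_\infty\le L$ for $k=0,1,2$.}

\medskip\noindent
$\bf(A_4)$ {\it The kernel $K_1$ is continuously differentiable, has compact support and
integrates to one, and $nb_1^5\to\lambda\in(0,\infty)$.}

\medskip
In $\rm(A_1)$ the laws of the covariates may differ, may depend on $n$, and may be point
masses. A fixed design has $\mu=\sum_i\delta_{x_i}$, and an i.i.d.\ design with law $G$
has $\mu=nG$. The smoothness considered by Samb (2011) corresponds to $\alpha=2$. Our
lower bounds use only infinitely differentiable regression functions and small smooth
perturbations of the standard normal density $\phi$, so they are unaffected by the sixth
moment and tail conditions of that paper. Assumption $\rm(A_4)$ is needed only for
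Theorem \ref{eff}.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on
$(\alpha,d,L,e)$ and may change from line to line.

\section{Main results}

\subsection{Pointwise minimax risk}

\begin{thm}\label{main}
Under $\rm(A_1)$--$\rm(A_3)$, there are $c$, $C$ and $n_0$, depending only on
$(\alpha,d,L,e)$, such that for all $n\ge n_0$ and every design,
\[
\inf_{T_n}\sup_{m\in\cM,\,f\in\cF}\PP\left(|T_n-f(e)|\ge c\rho_n^{1/2}\right)\ge\frac14,
\qquad
\sup_{m\in\cM,\,f\in\cF}\E\left(\check f_n(e)-f(e)\right)^2\le C\rho_n .
\]
The infimum is over all estimators, including those that use the laws of the covariates.
The tuning of $\check f_n$ uses only $\alpha$, $d$, $L$ and the observed covariates.
\end{thm}

In particular, the minimax mean square error is of exact order $\rho_n$. Up to a constant
change of bandwidth, an observation at $x$ counts as the fraction $\exp(-\tau(x,b_1))$ of
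a true error. The risk is therefore governed by the most crowded parts of the design.

\subsection{Designs that allow the univariate rate}

\begin{thm}\label{rates}
Assume $\rm(A_1)$--$\rm(A_3)$, with i.i.d.\ covariates of a fixed law $G$.
\begin{enumerate}
\item The minimax mean square error is $O(n^{-4/5})$ if and only if, for some $\delta>0$,
\begin{equation}\label{cond}
\liminf_{b\to0}\;G\left\{x:G(B(x,b))\ge\delta b^{3\alpha}\right\}>0 .
\end{equation}
\item If $G$ has a bounded density, then $\rho_n^{1/2}\asymp n^{-2/5}$ for
$d\le3\alpha$, and
\begin{equation}\label{worst}
\rho_n^{1/2}\asymp n^{-\frac{2\alpha}{2\alpha+d}}(\ln n)^{-\frac{2(\alpha+d)}{2\alpha+d}}
\qquad\text{for } d>3\alpha .
\end{equation}
No sequence of designs satisfying $\rm(A_1)$ has a slower rate.
\end{enumerate}
\end{thm}

For $\alpha=2$ and a bounded design density, the exponent $6/(2d+11)$ of Samb (2011) can
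thus be raised to $\min\{2/5,4/(d+4)\}$ for every $d\ge3$. No larger exponent holds
uniformly over the model.

\subsection{Asymptotic normality and the cost of trimming}

Let $\overline f_n(e)=\int K_1(v)f(e+b_1v)\,dv$, the mean of the kernel estimator based on
the true errors. We call a sequence of estimators $T_n$ \emph{regular with factor}
$v\in(0,\infty)$ if
\[
\sqrt{nb_1}\left(T_n-\overline f_n(e)\right)\stackrel{d}{\to}
N\left(0,\;v\,f_\infty\int K_1^2\right)
\]
along every sequence of parameters $(m,f)\in\cM\times\cF$ for which $f(e)$ has a limit
$f_\infty>0$. The true errors give $v=1$, and (\ref{sambvar}) corresponds to
$v=1/\PP(X\in\cX_0)$. For a sequence of designs, define
\[
\underline\pi=\lim_{M\to0}\liminf_{n\to\infty}\frac{\mu\{x:\tau(x,b_1)\le M\}}n,\qquad
\overline\pi=\lim_{M\to\infty}\limsup_{n\to\infty}\frac{\mu\{x:\tau(x,b_1)\le M\}}n .
\]

\begin{thm}\label{eff}
Assume $\rm(A_1)$--$\rm(A_4)$.
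\begin{enumerate}
\item If $\underline\pi>0$, the estimator (\ref{fhat}), with a tuning that depends on the
design measures, is regular with factor $1/\underline\pi$.
\item The factor of any regular sequence satisfies $1/v\le\overline\pi$. If
$\underline\pi<1$, it also satisfies $v>1$.
\item For i.i.d.\ covariates of a fixed law $G$, the factor $v=1$ is attainable if and only
if $G(B(X,b))/b^{3\alpha}\to\infty$ in probability as $b\to0$, where $X$ has law $G$.
\end{enumerate}
\end{thm}

When $\underline\pi=\overline\pi>0$, the best factor is exactly $1/\underline\pi$, and it
is attained by discarding a proportion $1-\underline\pi$ of the sample. If $G$ has a
density, Lebesgue's differentiation theorem shows that the condition in part 3 holds
exactly when $d<3\alpha$. For $\alpha=2$ and $d=6$, the rate $n^{-2/5}$ is then attainable
while the factor $v=1$ is not.

\section{Examples}

\subsection{Mixtures of different dimensions}

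Call a law $s$-regular if the mass of $B(x,b)$ is of exact order $b^s$, uniformly over $x$
in its support and $b\le1$. Let the covariates be i.i.d.\ with law $G=\sum_jp_jG_j$, a
finite mixture in which $G_j$ is $s_j$-regular. Such laws arise when some coordinates are
zero with positive probability.

The support of an $s$-regular law is closed and is covered by $O(b^{-s})$ balls of radius
$b$. It is therefore null for every regular law of larger dimension. So for $G_j$-almost
every $x$ we have $G(B(x,b))\asymp b^{s_j}$, with constants depending on $x$, and under
$\rm(A_4)$
\[
\tau(x,b_1)\asymp n^{\frac{s_j-3\alpha}{5(\alpha+s_j)}} .
\]
It follows that $\underline\pi=\sum_{s_j<3\alpha}p_j$ and
$\overline\pi=\sum_{s_j\le3\alpha}p_j$. Let $\cX_0$ be the union of the supports with
$s_j<3\alpha$. If no $s_j$ equals $3\alpha$ and $\PP(X\in\cX_0)>0$, then (\ref{sambvar})
is the smallest asymptotic variance of a regular estimator.

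For instance, let $\alpha=2$. Suppose that $X$ is uniform on $[0,1]^7$ with probability
$0.9$, and uniform on a five-dimensional face otherwise. The optimal factor is $10$.

\subsection{A design density with a pole}

Let $d>3\alpha$ and $0<s<d$, and let the covariates be i.i.d.\ with a density of exact order
$|x|^{s-d}$ on $[0,1]^d$. Then
\begin{equation}\label{pole}
\rho_n^{1/2}\asymp n^{-2/(5+s/\alpha-3s/d)} .
\end{equation}
As $s$ varies, every exponent strictly between that of (\ref{worst}) and $2/5$ occurs.

To prove (\ref{pole}), let $h=n^{-1/(5+s/\alpha-3s/d)}$ and
$R=(nh^{2+d/\alpha})^{1/(d-s)}$. Then $h^{1/\alpha}\le R\le1$ and $nR^sh^5=1$. For
$|x|\le R$, the choice $b=h^{1/\alpha}$ gives $\tau(x,h)\le C$. For $|x|=uR$ with $u\ge1$,
the bound $G(B(x,b))\le Cb^d|x|^{s-d}$, valid for all $b$, gives
$\tau(x,h)\ge cu^{\alpha(d-s)/(\alpha+d)}$. Here the constants depend on $G$. Hence
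$n^*(h)\asymp nR^s=h^{-5}$, and $h_n\asymp h$. The effective sample is a vanishing
proportion $R^s$ of the data.

\subsection{Replicated designs}

Let $d>3\alpha$, and place $k$ observations at each of the $n/k$ nodes of a regular grid. At
a node, $\mu(B(x,b))\asymp k+nb^d$ for $b\le1$, so
$\tau(x,h)\asymp\min\{1/(kh^2),\tau_d(h)\}$. The rate $n^{-2/5}$ is therefore attainable if
and only if $k/n^{2/5}$ is bounded away from zero. If $k\le n^\beta$ with $\beta<2/5$, the
argument for Theorem \ref{rates}(2) shows that the rate is the smaller of $1/(k\ln n)$ and
(\ref{worst}).

\section{Conclusion}

Under $\rm(A_1)$--$\rm(A_3)$, the order of the minimax risk for $f(e)$ depends on the design
only through $n^*$. Trimming, which Samb (2011) uses to avoid boundary bias, turns out to
reflect a limit on all regular estimators: to first order, the observations with
$\tau(x,b_1)\to\infty$ are of no use.

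Three questions remain open. We do not determine the best variance factor when
$\underline\pi<\overline\pi$. We do not treat adaptation to an unknown $\alpha$. Finally,
both halves of Theorem \ref{main} use that $f$ has exactly two derivatives, and we make no
claim for other degrees of smoothness.

\section{Proofs section}

Grids consist of half-open cubes. We use the Chernoff bounds for the number $N_B$ of
covariates in a set $B$:
\[
\PP(N_B\le\mu(B)/2)\le\exp(-\mu(B)/8),\qquad
\PP(N_B\ge2u)\le\exp(-u/3)\quad\text{if } u\ge\mu(B).
\]

\subsection*{Intermediate lemmas for Theorem \ref{main}}

In these lemmas $\rm(A_1)$--$\rm(A_3)$ hold, and $n$ exceeds a constant that does not depend
on the design.

\begin{lem}\label{range}
For $h\ge1/n$, we have $\tau(x,h)\le C\tau_d(h)$ on a set of $\mu$-mass at least $n/2$.
Moreover $n^{-1/5}\le h_n\le Cn^{-\gamma}$.
\end{lem}

\begin{lem}\label{stencil}
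Any set of more than $p$ indices contains a stencil for its other indices. If the
corresponding covariates lie in a cube of side $b$, then, given the covariates, each
prediction has bias at most $Cb^\alpha$ and variance at most $pL$.
\end{lem}

\begin{lem}\label{select}
There is $t\in[1,C\ln n]$ with the following property. In a grid of side
$b_0=(th_n)^{1/\alpha}$, the cubes of $\mu$-mass at least $N_0=3^{-d}/(th_n^2)$ have total
mass at least $ch_n^{-5}\exp(t/4)$.
\end{lem}

\begin{lem}\label{block}
There are $\eta\in(0,1)$ and $C_0>1$, depending only on $(\alpha,d,L)$, with the following
property. Suppose that the design is fixed, $h\le1$, $q\ge2$, and
\[
b_0^\alpha\le\eta qh,\qquad N\ge\frac1{\eta^2qh^2},\qquad N\ge C_0^q .
\]
Then the block estimator has bias at most $C_0h^2$ in absolute value, and variance at most
$C_0^qh$.
\end{lem}

\begin{lem}\label{cover}
Let $1/n\le h\le1$. For $x\in[0,1]^d$, put
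\[
r(x)=\inf\{b>0:b^\alpha\mu(B(x,b))\ge1/h\},\qquad t(x)=r(x)^\alpha/h .
\]
Then $\tau(x,h)/2\le t(x)\le1/h$. There are at most $Cn^{d/\alpha}$ balls $B_z=B(z,r(z)/2)$
and smooth functions $\chi_z\ge0$, vanishing outside $B_z$ and summing to one on $[0,1]^d$,
such that:
\begin{enumerate}
\item each ball meets at most $C$ others, and two balls that meet have radii within a factor
$3$;
\item $r(z)/2\le r(x)\le3r(z)/2$ on $B_z\cap[0,1]^d$, and $\mu(B_z)\le2^\alpha/(h^2t(z))$;
\item for some constant $c_0>0$, the function $2\sum_z\theta_z\chi_z$ is in $\cM$ whenever
$|\theta_z|\le c_0ht(z)$ for all $z$.
\end{enumerate}
\end{lem}

\begin{lem}\label{mix}
There are constants $c_1,c,C$ with the following property. For $1/n\le h\le h_n$, there are
$f_+,f_-\in\cF$ with $f_+(e)-f_-(e)\ge ch^2$, and a prior on $\cM$ for each of them, such
that the two resulting laws of the sample are at total variation distance at most
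\[
C\left(h^5\int\exp(-c_1\tau(x,h))\,\mu(dx)\right)^{1/2}+o(1).
\]
The $o(1)$ is uniform in $h$ and in the design.
\end{lem}

\noindent The proofs of the lemmas are in Appendix A.

\subsection*{Proof of Theorem \ref{main}}

\emph{Lower bound.} Apply Lemma \ref{mix} with $h=h_n/A$, where $A\ge\max(1,1/c_1)$. By
(\ref{scale}), $c_1\tau(x,h)\ge\tau(x,h_n)$. The distance is thus at most
$C(h^5n^*(h_n))^{1/2}+o(1)=CA^{-5/2}+o(1)$, which is below $1/2$ for a large constant $A$ and
$n\ge n_0$. Under one of the two laws, any estimator then misses $f(e)$ by at least
$(f_+(e)-f_-(e))/2\ge ch_n^2$ with probability at least $1/4$.

\medskip\noindent
\emph{Upper bound for a fixed design.} Take $t$, $b_0$ and $N_0$ from Lemma \ref{select}, and
let $N=\lfloor N_0\rfloor$. By Lemma \ref{range}, $N\ge cn^{2\gamma}/\ln n$. In each cube of
mass at least $N_0$, form as many disjoint blocks of size $N$ as possible. This uses at least
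half of its points, so the number of blocks is at least
\[
ch_n^{-5}\exp(t/4)/N\ge ch_n^{-3}\exp(t/4).
\]
Put $h=Ah_n$ and $q=2+\lfloor t/(\eta A)\rfloor$. Since $t\le C\ln n$, we can choose the
constant $A$ so that
\[
\eta A\ge2\cdot3^d,\qquad C_0^q\le C_0^2\min\{\exp(t/4),n^\gamma\}.
\]
For $n\ge n_0$ we then have $h\le1$, $b_0^\alpha=th_n\le\eta qh$,
$1/(\eta^2qh^2)\le N_0/2\le N$ and $C_0^q\le N$. So Lemma \ref{block} applies. The blocks are
independent. Hence $\check f_n(e)$ has bias at most $Ch_n^2$ and variance at most
$C\exp(t/4)h_n\cdot h_n^3\exp(-t/4)=Ch_n^4$.

\medskip\noindent
\emph{Upper bound for a general design.} Use the preceding estimator for the observed
covariates. Let $\widehat\tau$, $\widehat n^*$ and $\widehat h_n$ be computed from
$\sum_i\delta_{X_i}$. The conditional risk is at most $C\widehat h_n^4$, and
$\widehat h_n\le C$ always.

Apply Lemma \ref{select} to $\mu$. Outside an event of probability at most
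$n\exp(-N_0/8)=o(n^{-4/5})$, each cube of mass at least $N_0$ receives at least half of its
expected number of covariates. Then at least $ch_n^{-5}\exp(t/4)$ covariates satisfy
$\widehat\tau(X_i,h_n)\le(1+2\cdot3^d)t$. By (\ref{scale}),
$\widehat n^*(A'h_n)\ge ch_n^{-5}$ for every $A'\ge4(1+2\cdot3^d)$. Therefore
$\widehat h_n\le Ch_n$. Since $h_n^4\ge n^{-4/5}$, the risk is at most $Ch_n^4$. \eop

\subsection*{Proof of Theorem \ref{rates}}

Suppose that $h_n\le h=An^{-1/5}$ for all large $n$, with $A\ge1$. Then
$\int\exp(-\tau(x,h))\,G(dx)\ge A^{-5}$. With $M=\ln(2A^5)$, the set $\{x:\tau(x,h)<M\}$ has
$G$-mass at least $A^{-5}/2$. On this set, (\ref{twoside}) with $r_n=(Mh)^{1/\alpha}$ gives
\[
G(B(x,r_n))\ge\frac1{Mnh^2}=\frac{r_n^{3\alpha}}{M^4A^5}.
\]
As $r_{n+1}/r_n\to1$, condition (\ref{cond}) follows. Conversely, (\ref{cond}) and
(\ref{twoside}) with $b^\alpha=n^{-1/5}$ give $\tau(x,n^{-1/5})\le1+1/\delta$ on sets whose
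$G$-mass is bounded away from zero. So $n^*(n^{-1/5})\asymp n$ and $h_n\asymp n^{-1/5}$. With
Theorem \ref{main}, this proves part 1.

For part 2, the case $d\le3\alpha$ is contained in Lemma \ref{range}. Let $d>3\alpha$. We have
\[
\frac n2\exp(-C\tau_d(h))\le n^*(h)\le n\exp(-c_G\tau_d(h)),\qquad h\ge1/n.
\]
The left inequality holds for every design by Lemma \ref{range}. The right one holds with
some $c_G>0$ when the density is bounded, by (\ref{twoside}). Let $h$ solve
$\tau_d(h)=u\ln n$, where $u>0$ is fixed. Then $h^2$ has the order (\ref{worst}), and $nh^5$
lies between two positive powers of $n$ that do not depend on $u$. Thus $h^5n^*(h)\to\infty$
for small $u$ and every design, while $h^5n^*(h)\to0$ for large $u$ and a bounded density.
\eop

\subsection*{Proof of Theorem \ref{eff}}

Write $h=b_1$, so that $h^2\asymp(nh)^{-1/2}$. In this proof, constants may also depend on the
quantities held fixed as $n\to\infty$.

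\medskip\noindent
\emph{Part 1.} Choose $\delta=\delta_n\to0$ so slowly that
$\mu\{x:\tau(x,h)<\delta\}\ge(\underline\pi-o(1))n$. For $x$ in this set, (\ref{twoside})
shows that $B(x,(\delta h)^{1/\alpha})$ has mass at least $1/(\delta h^2)$. Take a grid of
side $b_0=(\delta^{1/2}h)^{1/\alpha}$, which is much larger than the radius of these balls.
Averaging over translations of the grid, we find one for which each of the balls lies in a
single cube, except for a set of centers of mass $o(n)$.

Let $\cX_0$ be the union of the cubes of mass at least $1/(\delta h^2)$. With probability
tending to one, $\cX_0$ contains at least $(\underline\pi-o(1))n$ covariates and each of its
cubes contains at least $1/(2\delta h^2)$. We condition on such covariates. Extract
$\lceil\delta^{-1/2}h^{-2}\rceil$ stencils from each cube. This uses a proportion $o(1)$ of
the indices, so we can take $I$ with $|I|/n\to\underline\pi$. By Lemma \ref{stencil},
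$\E(m(X_i)-\widehat m_i)^2\le C\delta^{1/2}h^2$ for $i\in I$.

Let $\zeta_i$ be $m(X_i)-\widehat m_i$ minus its average over $I$. Then $\sum_I\zeta_i=0$ and
$s^2=|I|^{-1}\sum_I\zeta_i^2=o_\PP(h^2)$. Put $\psi_1(y)=h^{-1}K_1((y-e)/h)$ and
\[
H(u)=\frac1{|I|}\sum_{i\in I}\psi_1(\varepsilon_i+\zeta_i+u),\qquad
\widetilde f_n(e)=\frac1{|I|}\sum_{i\in I}\psi_1(\varepsilon_i).
\]
Then $\widehat f_n(e)=H(-\overline\varepsilon)$, where
$\overline\varepsilon=|I|^{-1}\sum_I\varepsilon_i=O_\PP(n^{-1/2})$. The function
$u\mapsto\E\psi_1(\varepsilon+u)$ has its first two derivatives bounded by $L\|K_1\|_1$.
Given the responses of the stencils, $H(0)-\widetilde f_n(e)$ therefore has mean $O(s^2)$. Its
conditional variance is at most $Ls^2\|\psi_1^{(1)}\|_2^2/|I|\le Cs^2/(nh^3)$. Hence
$H(0)-\widetilde f_n(e)=o_\PP(h^2)$.

In the same way, $\E|H^{(1)}(u)|\le C+C(nh^3)^{-1/2}\le C$ for all $u$. Integrating over $u$,
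\[
\E\sup_{|u|\le n^{-9/20}}|H(u)-H(0)|\le Cn^{-9/20}=o(h^2).
\]
So $\widehat f_n(e)-\widetilde f_n(e)=o_\PP((nh)^{-1/2})$, uniformly over $\cM\times\cF$.
Lyapounov's theorem applied to $\widetilde f_n(e)$ completes the proof of part 1.

\medskip\noindent
\emph{Part 2.} Fix $M>0$ and $\delta\in(0,1)$, and pass to any subsequence along which
$\mu\{x:\tau(x,h)>M\}/n$ has a limit $p_M$. Take a grid of side $(Mh/2)^{1/\alpha}$. Call a
cube \emph{light} if it meets $[0,1]^d$ and has mass at most $2/(Mh^2)$. By (\ref{twoside}),
every $x$ with $\tau(x,h)>M$ lies in a light cube. The \emph{core} of a cube is the concentric
cube with a proportion $1-\delta$ of its volume. Translate the grid so that the cores of the
light cubes have mass at least $(1-\delta)\mu\{x:\tau(x,h)>M\}$.

For each light cube $Q$, let $\chi_Q$ be a rescaled copy of a fixed smooth function with
values in $[0,1]$, equal to one on the core and supported inside $Q$. The prior is
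\[
m=h\sum_Q\theta_Q\chi_Q,\qquad \theta_Q\ \text{i.i.d.\ uniform on }[-s,s],\qquad
s=\min(M^{1/4},c_\delta M).
\]
Here $c_\delta>0$ does not depend on $M$ and is so small that $m\in\cM$ for large $n$. Let $w$
be smooth and compactly supported, with $\int w(u)\,du=\int uw(u)\,du=0$. Under this one
prior, we compare the error densities $\phi$ and $\phi(1+\xi)$, where
$\xi(y)=ah^2w((y-e)/h)/\phi(y)$. Both are in $\cF$ for a small $a>0$ and large $n$. We write
$\E_0$ for expectation under $\phi$, and $\xi_i=\xi(\varepsilon_i)$. Then
\begin{equation}\label{xi2}
\E_0\xi_i=0,\qquad \E_0|\xi_i|=O(h^3),\qquad
\E_0\xi_i^2=\frac{a^2h^5}{\phi(e)}\left(\|w\|_2^2+o(1)\right).
\end{equation}

With probability tending to one, every light cube has fewer than $D=4/(Mh^2)$ covariates, and
the cores contain at least $(p'-o(1))n$ covariates, where $p'=(1-\delta)p_M$. Conditioning on
this event changes no limit law. We fix covariates in it, and the bounds below are uniform over
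them. Give the statistician the additional observations
\[
\widehat\theta_Q=\theta_Q+\frac1{hD}\left(\sum_i\chi_Q(X_i)\varepsilon_i+W_Q\right),\qquad
W_Q\sim N\left(0,D-\sum_i\chi_Q(X_i)^2\right),
\]
where the $W_Q$ are independent of each other and of everything else. Under $\phi$,
$\widehat\theta_Q$ is sufficient for $\theta_Q$ and has law $N(\theta_Q,M/4)$. The posterior
law $\Pi$ of $\theta_Q$ is therefore a function of $\widehat\theta_Q$, and its distribution
does not depend on $n$. Given $(\theta_Q,\widehat\theta_Q)$, the errors in $Q$ are jointly
normal, with means $h\chi_Q(X_i)(\widehat\theta_Q-\theta_Q)$ and covariances
$1_{\{i=j\}}-\chi_Q(X_i)\chi_Q(X_j)/D$.

Let $\langle\cdot\rangle$ be conditional expectation under $\phi$ given all observations, and
let $U_i=\langle\xi_i\rangle$. The likelihood ratio is a product of independent factors
$\langle\prod_{i\in J}(1+\xi_i)\rangle$. Here $J$ is either the set of indices in a light
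cube, or a single index outside the light cubes. By orthogonality and (\ref{xi2}),
\[
\E_0\left(\prod_{i\in J}(1+\xi_i)-1-\sum_{i\in J}\xi_i\right)^2=O(|J|^2/n^2),
\]
and these terms sum to $o(1)$. By Jensen's and Minkowski's inequalities, the $\chi^2$
divergence between the two laws satisfies
\begin{equation}\label{chi}
\left(\ln(1+\chi^2)\right)^{1/2}\le
\left(\sum_i\E_0U_i^2+\sum_J\sum_{i\ne j\in J}\E_0[U_i\xi_j]\right)^{1/2}+o(1).
\end{equation}

For $i\ne j$ in a light cube $Q$, condition on $(\theta_Q,\widehat\theta_Q,\varepsilon_i)$.
This determines $U_i$, and $\varepsilon_j$ is then normal with variance at least $1/2$. The
two vanishing moments of $w$ make the conditional mean of $\xi_j$ uniformly $O(h^5)$. The
double sum in (\ref{chi}) is thus $O(nDh^8)=o(1)$.

For every $i$ we have $\E_0U_i^2\le\E_0\xi_i^2$. If $X_i$ is in a core, then $U_i$ vanishes
unless $|Y_i-e|\le Ch$, and
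\[
U_i=\frac{ah^2}{\phi(e)}\left[(w*\Pi)\left(\frac{Y_i-e}h\right)+O(h)\right].
\]
Given $(\theta_Q,\widehat\theta_Q)$, the density of $Y_i$ at $e+hu$ is bounded and tends to
$\phi(e)$. Dominated convergence gives
$\E_0U_i^2=a^2h^5(\E_0\|w*\Pi\|_2^2+o(1))/\phi(e)$. Consequently
\begin{equation}\label{chi2}
\limsup\ln(1+\chi^2)\le\frac{a^2\lambda}{\phi(e)}
\left[(1-p')\|w\|_2^2+p'\,\E_0\|w*\Pi\|_2^2\right].
\end{equation}

Let $T_n$ be regular with factor $v$. Its convergence is uniform in $m$, so it also holds
under the prior. Center $T_n$ at the value of $\overline f_n(e)$ for $\phi$, and multiply by
$\sqrt{nh}$. The limit laws under the two densities are $N(0,V)$ and
$N(a\lambda^{1/2}\int K_1w,V)$, where $V=v\phi(e)\|K_1\|_2^2$. For these two laws,
$\ln(1+\chi^2)=a^2\lambda(\int K_1w)^2/V$. The $\chi^2$ divergence decreases under measurable
maps and is lower semicontinuous under weak convergence. So this number is at most the right
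side of (\ref{chi2}).

The factor $a^2$ cancels. The admissible $w$ include the second derivatives of all test
functions, so they are dense in $L^2(\mathbb{R})$. Letting $w\to K_1$ gives
\begin{equation}\label{vbound}
\frac1v\le1-(1-\delta)p_M(1-\kappa),\qquad
\kappa=\frac{\E_0\|K_1*\Pi\|_2^2}{\|K_1\|_2^2}.
\end{equation}
Since $\Pi$ has a density, Plancherel's identity gives $\kappa<1$. If $\underline\pi<1$, we can
choose $M$ and the subsequence so that $p_M>0$, and then $v>1$.

Finally, $p_M\ge1-\overline\pi$ for every $M$. Let $M\to\infty$ with $\delta$ fixed. Then
$s=M^{1/4}$ is negligible against the standard deviation $M^{1/2}/2$ of the noise in
$\widehat\theta_Q$. So the expected total variation distance between $\Pi$ and the prior tends
to zero. The convolution of $K_1$ with the prior has $L^2$ norm at most
$\|K_1\|_1(2s)^{-1/2}$. Hence $\kappa\to0$. Letting $\delta\to0$ in (\ref{vbound}) gives
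$1/v\le\overline\pi$.

\medskip\noindent
\emph{Part 3.} By parts 1 and 2, $v=1$ is attainable if and only if $\underline\pi=1$, that is,
$\tau(X,h)\to0$ in probability. Let $R(b)=G(B(X,b))/b^{3\alpha}$. For $\delta>0$ and
$b^\alpha=\delta h$, inequality (\ref{twoside}) reads
\[
\min\left\{\delta,\frac1{nh^5\delta^3R(b)}\right\}\le\tau(X,h)\le
\delta+\frac1{nh^5\delta^3R(b)} .
\]
The ratio of successive bandwidths tends to one, so the equivalence follows. \eop

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Proof of the intermediate results}

\subsection*{Proof of Lemma \ref{range}}

Let $b=(nh)^{-1/(\alpha+d)}\le1$. The unit cube is covered by at most $(2/b)^d$ cubes of side
$b$. Those of mass less than $n(b/2)^d/2$ carry at most $n/2$ in total. On the others,
(\ref{twoside}) gives $\tau(x,h)\le(1+2^{d+1})\tau_d(h)$. For $h\ge n^{-\gamma}$ we have
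$\tau_d(h)\le1$, so $n^*(h)\ge cn$. This gives $h_n\le Cn^{-\gamma}$. The lower bound on $h_n$
follows from $n^*\le n$. \eop

\subsection*{Proof of Lemma \ref{stencil}}

Attach to each index the vector of the $p$ monomials of degree less than $\alpha$, evaluated
at its covariate. Among these vectors choose a basis of their span with the largest volume. By
Cramer's rule, every other vector has coordinates in $[-1,1]$ in this basis. If the basis has
fewer than $p$ elements, add arbitrary indices with zero coefficients. The variance bound is
immediate. The bias bound holds because the stencil reproduces the Taylor polynomial of $m$ at
$X_i$, whose remainder in the cube is at most $Cb^\alpha$. \eop

\subsection*{Proof of Lemma \ref{select}}

Let $M_j=\mu\{x:\tau(x,h_n)<2^j\}$. Then
\[
h_n^{-5}=n^*(h_n)\le M_0+\sum_{j\ge1}M_j\exp(-2^{j-1}).
\]
So for some $j\ge0$, the number $t=2^j$ satisfies $M_j\ge ch_n^{-5}\exp(t/4)$. Since $M_j\le n$
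and $h_n\le C$, we get $t\le C\ln n$.

If $\tau(x,h_n)<t$, then $\mu(B(x,b_0))\ge1/(th_n^2)$ by (\ref{twoside}). This ball is covered
by the cube of $x$ and its $3^d-1$ neighbors, so one of them has mass at least $N_0$. Call such
cubes heavy. A cube that is not heavy has less mass than any heavy neighbor. Hence $M_j$ is at
most $3^d$ times the total mass of the heavy cubes. \eop

\subsection*{Proof of Lemma \ref{block}}

In this proof the constants depend only on $(\alpha,d,L)$, and not on $\eta$.

\medskip\noindent
\emph{Preliminary bounds.} Let $\Lambda=2^{d+1}$. The stencils of level $j$ use at most half of
$S_j$, so $|S_j|\ge N\Lambda^{-j}$. For large $C_0$, the condition $N\ge C_0^q$ gives
$|S_j|\ge10pq$ for $j\le q+1$. Each group of level $j$ then has at least $N\Lambda^{-j}/(20pq)$
stencils, and $|I|=|I'|\ge C^{-q}h^{-2}$.

Fix $i\in I$ and omit it from the notation. Lemma \ref{stencil} and the conditions on $b_0$ and
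$N$ give, with $s=C_1\eta qh$ for a constant $C_1$,
\begin{equation}\label{Alj}
|\E A_{\ell j}-m(X_i)|\le s2^{-j\alpha},\qquad \Var A_{\ell j}\le s^2\Lambda^j .
\end{equation}
The $A_{\ell j}$ are independent. Let $\zeta=m(X_i)-\widetilde m_i$. If $|\zeta|>us$, then at
least $2q$ of the $4q-1$ pilot values are farther than $us$ from $m(X_i)$. By Chebyshev's
inequality this has probability at most $2^{4q}(2/u^2)^{2q}=(8/u^2)^{2q}$. Integration yields
\begin{equation}\label{zeta}
\left(\E|\zeta|^{2q}\right)^{1/(2q)}\le4s .
\end{equation}

The kernel $K$ is entire of exponential type one. By Bernstein's inequality, the $L^1$ and
$L^2$ norms of all its derivatives are at most those of $K$. Let
$F(u)=\E\psi(\varepsilon+u)=\int\psi(y)f(y-u)\,dy$. Then $|F(0)-f(e)|\le Ch^2$, and
\begin{equation}\label{Fk}
|F^{(1)}|\le L,\qquad |F^{(k)}|\le Lh^{2-k}\ \ (k\ge2),\qquad
\E\psi^{(k)}(\varepsilon+u)^2\le Ch^{-2k-1}\ \ (k\ge0).
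\end{equation}

\medskip\noindent
\emph{Bias.} Let $\cA$ be the $\sigma$-field generated by the responses of the pilot groups. Put
$\beta_i=m(X_i)-\E A_{1q}(i)$, and let $\beta_I$ and $\beta_{I'}$ be its averages over $I$ and
$I'$. For $\ell\le q$, let $\delta_{\ell j}=\E[\Delta_{\ell j}|\cA]$ for $j\le q$, and
$\delta_{\ell,q+1}=m(X_i)-\E A_{\ell q}$. With $\varrho=2^{\alpha/2}$, (\ref{Alj}) gives
\[
\sum_{j=0}^{q+1}\delta_{\ell j}=\zeta,\qquad
\sum_{j=0}^{q+1}\varrho^j|\delta_{\ell j}|\le|\zeta|+Cs .
\]
Expand $\zeta^k=\prod_{\ell\le k}\sum_j\delta_{\ell j}$. By independence of the groups, the terms
with $j_1+\cdots+j_k\le q$ add up to $P_k=\E[\widehat P_k|\cA]$. Therefore
\begin{equation}\label{Pk}
|P_k-\zeta^k|\le\varrho^{-q}(|\zeta|+Cs)^k,\qquad P_1=\zeta-\beta_i .
\end{equation}
We have $Y_i-\widetilde m_i=\varepsilon_i+\zeta$, and $\varepsilon_i$ is independent of the other
quantities in (\ref{Vi}). Also $\E[\widehat\beta|\cA]=\beta_{I'}$. Hence
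\[
\E[V_i|\cA]=\sum_{k=0}^q\frac{(-\zeta)^k}{k!}F^{(k)}(\zeta)
+\sum_{k=2}^q\frac{(-1)^k}{k!}(P_k-\zeta^k)F^{(k)}(\zeta)
+(\beta_i-\beta_{I'})F^{(1)}(\zeta).
\]
We bound the three terms in $L^1$, using (\ref{zeta})--(\ref{Pk}) and $k!\ge(k/3)^k$.
\begin{itemize}
\item By Taylor's formula, the first differs from $F(0)$ by at most
$Lh^2(4s/h)^{q+1}/(q+1)!\le Lh^2(12C_1\eta)^{q+1}$.
\item The second is at most $Lh^2\varrho^{-q}\exp(Cs/h)=Lh^2\varrho^{-q}\exp(CC_1\eta q)$.
\item The third differs from $(\beta_i-\beta_{I'})F^{(1)}(0)$ by at most
$8Ls^22^{-q\alpha}\le Ch^2$.
\end{itemize}
Fix $\eta$ so that $12C_1\eta\le1$ and $CC_1\eta\le\ln\varrho$. The average of $\E V_i$ over $I$
is then $f(e)+(\beta_I-\beta_{I'})F^{(1)}(0)+O(h^2)$. Over $I'$ the middle term changes sign. So
the bias of the block estimator is $O(h^2)$, uniformly in $q$.

\medskip\noindent
\emph{Variance.} Let $\|\cdot\|_\cA$ be the conditional $L^2$ norm given $\cA$. By (\ref{Alj}),
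$\sum_{j\le q}\Lambda^{-j}\|\Delta_{\ell j}\|_\cA\le|\zeta|+Cs$. Independence and the constraint
$j_1+\cdots+j_k\le q$ give $\|\widehat P_k\|_\cA\le\Lambda^q(|\zeta|+Cs)^k$. Moreover
$\|\widehat\beta\|_2\le(L/|I'|)^{1/2}+2s\Lambda^{q/2}\le C^qh$. By (\ref{zeta}), the variable
\[
R_i=\sum_{k=0}^q\frac{|\widehat P_k|}{k!\,h^k}+\frac{|\widehat\beta|+|\zeta|}h
\]
therefore satisfies $\E R_i^2\le C^q$.

Let $\cB$ be generated by the responses outside $I$. Given $\cB$, the $V_i$, $i\in I$, are
independent. By (\ref{Fk}) and $h\le1$,
\[
\E[V_i^2|\cB]\le CR_i^2/h,\qquad |\E[V_i|\cB]-F(0)|\le LhR_i .
\]
The average over $I$ thus has variance at most $C^q(1/(|I|h)+h^2)$, which is at most $C^qh$ after
enlarging $C$. The same holds for $I'$, and so for the mean of the two averages. \eop

\subsection*{Proof of Lemma \ref{cover}}

We have $(nh)^{-1/\alpha}\le r(x)\le1$. By right continuity, $r(x)^\alpha\mu(B(x,r(x)))\ge1/h$,
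and (\ref{twoside}) gives $\tau(x,h)\le2t(x)$. The function $r$ is $1$-Lipschitz, because
$B(x,b)\subset B(y,b+|x-y|)$. This and the definition of $r$ give property 2.

Choose a maximal family of points $z\in[0,1]^d$ for which the balls $B(z,r(z)/10)$ are disjoint.
It has at most $Cn^{d/\alpha}$ elements. For each $x\in[0,1]^d$, some $z$ satisfies
$|x-z|\le(r(x)+r(z))/10$, and so $|x-z|\le r(z)/4$. If $B_z$ meets $B_{z'}$, then
$|r(z)-r(z')|\le(r(z)+r(z'))/2$, so the radii are within a factor $3$. Comparing volumes gives
property 1.

Take rescaled copies of a fixed nonnegative smooth bump, equal to one on $B(z,r(z)/4)$ and
supported in $B_z$, and divide each by their sum. This defines $\chi_z$. Its derivatives of order
$k\le\alpha_0+1$ are bounded by $Cr(z)^{-k}$ on $[0,1]^d$. Hence $r(z)^\alpha\chi_z$ has H\"older
norm of order $\alpha$ at most $C$. At any two points only boundedly many $\chi_z$ are involved,
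and $ht(z)=r(z)^\alpha$. Property 3 follows. \eop

\subsection*{Proof of Lemma \ref{mix}}

We use the following result (F\'eray, M\'eliot and Nikeghbali, 2016, Chapter 9). Consider $N$
random variables bounded in absolute value by $\Omega$ and indexed by the vertices of a graph of
maximal degree $\Delta$. Suppose that any two disjoint subfamilies with no edge between them are
independent. Then the $k$th cumulant of their sum satisfies
\begin{equation}\label{FMN}
|\kappa_k|\le2^{k-1}k^{k-2}N(\Delta+1)^{k-1}\Omega^k,\qquad k\ge1 .
\end{equation}
Recall that $h\le Cn^{-\gamma}$. We keep the notation of Lemma \ref{cover}, and write $t_z=t(z)$
and $t_i=t(X_i)$.

\medskip\noindent
\emph{Step 1: the two hypotheses.} Call $z$ \emph{active} if $t_z\ge1$. For active $z$, draw
$\theta_z$ independently from $N(0,h^2t_z)$ conditioned on $|\theta_z|\le c_0ht_z$. Let
$m_\theta=\sum_z\theta_z\chi_z$, the sum being over active $z$.

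Fix an integer $k_0>2/\gamma$. Let $w(v)=\int\exp(\mathbf{i}uv)\widehat w(u)\,du$, where
$\widehat w$ is a smooth even probability density supported in $\{u:||u|-1|\le1/(2k_0)\}$. For a
small constant $a\in(0,1]$, fixed in Step 4, put
\[
\xi(y)=ah^2w\left(\frac{y-e}h\right),\qquad g_\pm=\frac{\phi\exp(\pm\xi)}{c_\pm},\qquad
c_\pm=\int\phi\exp(\pm\xi).
\]
If $V$ is normal with any mean and with variance at least $1/2$, the formula for $w$ gives
\begin{equation}\label{tiny}
|\E\xi(V)|\le\exp(-1/(16h^2)).
\end{equation}
Also $\int|\xi|\le Ch^3$ and $\int\xi^2\le Ch^5$. It follows that $c_\pm=1+O(h^5)$, that the
Kullback divergence of $\phi$ from $g_\pm$ is $O(h^5)$, and that $g_\pm$ has mean $u_\pm=O(h^3)$.

The model with regression function $m_\theta$ and noise density $g_\pm$ coincides with
(\ref{model}) for $m=m_\theta+u_\pm$ and $f=f_\pm=g_\pm(\cdot+u_\pm)$. The derivatives of $\xi$ of
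orders $0,1,2$ are bounded by $Ca$. So for small $a$ and large $n$, these parameters lie in
$\cM\times\cF$, and $f_\pm(e)=\phi(e)(1\pm ah^2)+O(h^3)$. They depend on $\mu$ but not on the
observed covariates. From now on, $\varepsilon_i$ denotes $Y_i-m_\theta(X_i)$.

Since $1/(h^2t_z)\ge1/h$, the Chernoff bound shows that, with probability $1-o(1)$,
\begin{equation}\label{count}
\#\{i:X_i\in B_z\}\le2^{\alpha+1}/(h^2t_z)\quad\text{for every } z .
\end{equation}
Until Step 5 we fix covariates satisfying (\ref{count}).

Let $\cI=\{i:t_i\ge2^\alpha\}$. For $i\in\cI$, every ball containing $X_i$ is active, so the
active $\chi_z(X_i)$ sum to one. Let $\PP_\pm$ be the law under which $\varepsilon_i$ has density
$g_\pm$ for $i\in\cI$ and density $\phi$ for $i\notin\cI$. By Pinsker's inequality, $\PP_\pm$ is
within total variation distance
\begin{equation}\label{inactive}
C\left(h^5(n-|\cI|)\right)^{1/2}
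\end{equation}
of the corresponding hypothesis. Let $\PP_0$ be the law under which every $\varepsilon_i$ has
density $\phi$.

\medskip\noindent
\emph{Step 2: making the posterior a product.} Let $\Psi$ be the matrix $(\chi_z(X_i))$, with one
column for each active $z$. Let $D$ be diagonal with $D_z=2^{\alpha+2}/(h^2t_z)$. The rows of
$\Psi$ are nonnegative and sum to at most one, so
$\|\Psi u\|_2^2\le\sum_zu_z^2\sum_i\chi_z(X_i)$. By (\ref{count}), $D-\Psi^\top\Psi$ is positive
definite. Under all three laws, add the observation
\[
\widehat\theta=\theta+D^{-1}(\Psi^\top\varepsilon+W),\qquad W\sim N(0,D-\Psi^\top\Psi),
\]
with $W$ independent of $(\theta,\varepsilon)$. This can only increase distances.

Observing $(Y,\widehat\theta)$ amounts to observing $Y=\Psi\theta+\varepsilon$ and
$(D-\Psi^\top\Psi)\theta+W$. Under $\PP_0$, the likelihood of $\theta$ is thus proportional to
$\exp(\theta^\top D\widehat\theta-\theta^\top D\theta/2)$. Write
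$\langle\cdot\rangle=\E_0[\,\cdot\,|Y,\widehat\theta]$. We shall use three facts.
\begin{itemize}
\item[(a)] Under $\langle\cdot\rangle$ the $\theta_z$ are independent, and the law of $\theta_z$
depends only on $\widehat\theta_z$. It is a normal law with variance $h^2t_z/(1+2^{\alpha+2})$ and
mean between $0$ and $\widehat\theta_z$, conditioned on $|\theta_z|\le c_0ht_z$.
\item[(b)] Under $\PP_0$ and given $(\theta,\widehat\theta)$, the vector $\varepsilon$ is normal
with covariance $I-\Psi D^{-1}\Psi^\top$. The entries of $\Psi D^{-1}\Psi^\top$ lie in $[0,h]$.
So for large $n$, any $k_0$ or fewer coordinates have covariance at least $I/2$ and a joint
density bounded by one.
\item[(c)] If $V\ge0$ depends only on $\theta$, $W$ and $O(h^{-2})$ given errors, then
$\E_\pm V\le C\E_0V$. This holds because $g_\pm/\phi\le1+Ch^2$. Each $\widehat\theta_z$ involves
only the errors in $B_z$, and there are at most $2^{\alpha+1}h^{-2}$ of them.
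\end{itemize}

\medskip\noindent
\emph{Step 3: odd cumulants are small.} Let $C_*$ bound the number of balls that contain a given
point, let $\nu=1/(2k_0C_*)$, and put
\[
\varphi_z=\sup_{|u|\ge\nu}\left|\langle\exp(\mathbf{i}u\theta_z/h)\rangle\right| .
\]
On the event $|\widehat\theta_z|\le c_0ht_z/2$, the conditioning in (a) removes a mass at most
$2\exp(-ct_z)$. Comparison with the normal characteristic function then gives
$\varphi_z\le C\exp(-ct_z)$. The complementary event has $\PP_0$-probability at most
$4\exp(-ct_z)$, by the normal tail bounds for $\theta_z$ and for
$\widehat\theta_z-\theta_z\sim N(0,1/D_z)$. Hence $\E_0\varphi_z\le C\exp(-ct_z)$.

For $i\in\cI$, let $\Gamma_i$ be the maximum of $\varphi_z$ over the active balls that can be
reached in at most $k_0$ steps from a ball containing $X_i$, each step going to a ball that meets
the previous one. There are boundedly many such balls, and they have $t_z\asymp t_i$. Therefore
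\begin{equation}\label{Gamma}
\E_0\Gamma_i^{1/2}\le C\exp(-ct_i).
\end{equation}
Let $\xi_i=\xi(\varepsilon_i)$ and $\omega_i=(1+|Y_i-e|/(ht_i))^{-2}$. We have
$|m_\theta(X_i)|\le Cht_i$, $t_i\ge1$ and $|w(v)|\le C(1+|v|)^{-4}$. So
\begin{equation}\label{env}
|\xi_i|\le Cah^2\omega_i^2\quad\text{for all $\theta$ in the support of the prior.}
\end{equation}
Note that $\omega_i\le1$ is a function of $Y_i$ whose integral is $2ht_i$.

For $i,j\in\cI$, write $i\sim j$ if $X_i$ and $X_j$ lie in a common ball. Then $t_j\asymp t_i$,
and by (\ref{count}) the index $i$ has at most $C/(h^2t_i)$ neighbors, itself included. By (a),
the joint cumulant $\kappa(\xi_{i_1},\ldots,\xi_{i_k})$ under $\langle\cdot\rangle$ vanishes unless
$\{i_1,\ldots,i_k\}$ is connected in this graph.

Take a connected tuple with $i_1=i$ and $k\le k_0$, repetitions being allowed. Let
$J\subset\{1,\ldots,k\}$ have odd size. By the formula for $w$ and by (a),
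\[
\left|\left\langle\prod_{l\in J}\xi_{i_l}\right\rangle\right|\le
h^{2|J|}\int\prod_z\left|\left\langle\exp(-\mathbf{i}v_z\theta_z/h)\right\rangle\right|
\prod_{l\in J}\widehat w(u_l)\,du_l,\qquad v_z=\sum_{l\in J}u_l\chi_z(X_{i_l}).
\]
Now $\sum_zv_z=\sum_{l\in J}u_l$ is within $1/2$ of an odd integer, and at most $k_0C_*$ of the
$v_z$ are nonzero. So $|v_z|\ge\nu$ for some $z$, and the moment is at most $h^{2|J|}\Gamma_i$.

If $k$ is odd, every partition of $\{1,\ldots,k\}$ has a part of odd size. The expression of
cumulants through moments, together with (\ref{env}), then gives
\begin{equation}\label{odd}
|\kappa(\xi_{i_1},\ldots,\xi_{i_k})|\le
Ch^{2k}\min\left\{\Gamma_i,\prod_{l=1}^k\omega_{i_l}^2\right\}
\le Ch^{2k}\Gamma_i^{1/2}\prod_{l=1}^k\omega_{i_l}.
\end{equation}

Suppose the tuple has $u$ distinct indices. Apply (c), then condition on
$(\theta,\widehat\theta)$ and apply (b), and finally use (\ref{Gamma}). This shows that
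$\Gamma_i^{1/2}\prod_l\omega_{i_l}$ has expectation at most $C(ht_i)^u\exp(-ct_i)$ under each of
$\PP_0$, $\PP_+$ and $\PP_-$. There are at most $C(h^2t_i)^{1-u}$ such tuples. Moreover
\[
h^{2k}(ht_i)^u(h^2t_i)^{1-u}=t_ih^{2k+2-u}\le t_ih^{k+2}.
\]
After decreasing $c$ to absorb the factor $t_i$, we obtain, for $k\le k_0$ and under each of the
three laws,
\begin{equation}\label{sum}
\sum_{\substack{(i_1,\ldots,i_k)\ \rm connected\\ i_1=i}}
h^{2k}\,\E\left[\Gamma_i^{1/2}\prod_{l=1}^k\omega_{i_l}\right]\le Ch^{k+2}\exp(-ct_i).
\end{equation}

\medskip\noindent
\emph{Step 4: the Kullback divergence.} Let $S=\sum_{i\in\cI}\xi_i$, and let $\kappa_k$ be its
$k$th cumulant under $\langle\cdot\rangle$. The density of $(Y,\widehat\theta)$ under $\PP_\pm$,
relative to $\PP_0$, is $c_\pm^{-|\cI|}\langle\exp(\pm S)\rangle$.

Assign each $i\in\cI$ to one ball containing $X_i$, and group the terms of $S$ accordingly. This
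gives at most $n$ partial sums. Join two of them when some ball meets both of their balls. By (a)
this graph has the independence property required for (\ref{FMN}), and its degree is bounded. By
(\ref{env}) and (\ref{count}), each partial sum is bounded by the function of $Y$
\[
\Omega=Cah^2\max_z\sum_{i\in\cI,\;X_i\in B_z}\omega_i\le C'a .
\]
So (\ref{FMN}) gives $|\kappa_k|/k!\le n(C_2\Omega)^k$. Fix $a$ so small that $C_2\Omega\le1/2$.
The series $\sum_k\kappa_kv^k/k!$ then converges for complex $|v|<2$. By analytic continuation,
its exponential equals $\langle\exp(vS)\rangle$ there. The sum of the two Kullback divergences
between the laws of $(Y,\widehat\theta)$ under $\PP_+$ and $\PP_-$ is therefore
\begin{equation}\label{KL}
\mathcal{K}=(\E_+-\E_-)\ln\frac{\langle\exp(S)\rangle}{\langle\exp(-S)\rangle}
=2(\E_+-\E_-)\sum_{k\ \rm odd}\frac{\kappa_k}{k!}.
\end{equation}
We treat three ranges of $k$.

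\smallskip
\emph{The terms $k>k_0$.} Their sum is at most $n(C_2\Omega)^{k_0}$ in absolute value. Expanding
the power and using (c), (b) and (\ref{count}),
\[
\E_\pm\left(\sum_{i\in\cI,\;X_i\in B_z}\omega_i\right)^{k_0}\le
C\sum_{u=1}^{k_0}(h^2t_z)^{-u}(ht_z)^u\le Ch^{-k_0}.
\]
At most $C_*n$ balls contain a covariate, so $\E_\pm\Omega^{k_0}\le Cnh^{k_0}$. These terms
contribute $O(n^2h^{k_0})$, which is $o(1)$ by the choice of $k_0$.

\smallskip
\emph{The terms $3\le k\le k_0$.} By multilinearity, (\ref{odd}) and (\ref{sum}), they contribute
at most $Ch^5\sum_{i\in\cI}\exp(-ct_i)$.

\smallskip
\emph{The term $k=1$.} Here $\kappa_1=\sum_{i\in\cI}U_i$ with $U_i=\langle\xi_i\rangle$. By (a),
$U_i$ is a function of $Y_i$ and of the $\widehat\theta_z$ with $X_i\in B_z$. Among the errors
indexed by $\cI$, it thus involves only those with $j\sim i$. Let $S_i=\sum_{j\sim i}\xi_j$. This
sum has $n_i\le Ch^{-2}$ terms, so $|S_i|\le C$, and
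\[
\E_\pm U_i=\E_0\left[U_ic_\pm^{-n_i}\exp(\pm S_i)\right],\qquad
c_\pm^{-n_i}\exp(\pm S_i)=1\pm S_i+O(S_i^2+h^3).
\]
Since $|\xi_i|\le h^2$, it follows that
\[
|(\E_+-\E_-)U_i|\le Ch^2\E_0|U_i|+C\E_0\left[|U_i|S_i^2\right]
+2\sum_{j\sim i,\;j\ne i}|\E_0[U_i\xi_j]| .
\]
Bound $U_i$ by (\ref{odd}) and the $\xi_j$ by (\ref{env}). Then (\ref{sum}) with $k=1$ and $k=3$
shows that the first two terms are at most $Ch^5\exp(-ct_i)$. In the last sum, condition on
$(\theta,\widehat\theta,\varepsilon_i)$. This determines $U_i$, and by (b) it leaves
$\varepsilon_j$ normal with variance at least $1/2$. By (\ref{tiny}), these terms add up to $o(1)$
over all $i$ and $j$.

\smallskip
Altogether, (\ref{KL}) gives $\mathcal{K}\le Ch^5\sum_{i\in\cI}\exp(-ct_i)+o(1)$.

\medskip\noindent
\emph{Step 5: conclusion.} We have $n-|\cI|\le C\sum_{i\notin\cI}\exp(-ct_i)$. Combine
(\ref{inactive}) with Pinsker's inequality for $\mathcal{K}$. Given covariates that satisfy
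(\ref{count}), the two hypotheses are at total variation distance at most
\[
C\left(h^5\sum_{i=1}^n\exp(-ct(X_i))\right)^{1/2}+o(1).
\]
Average over the covariates, apply Jensen's inequality, and use $t(x)\ge\tau(x,h)/2$. \eop

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random
design. arXiv:2607.13170.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing.
{\it J. Comput. System Sci.} 74, 97--114.

Bandeira, A. S., Niles-Weed, J. and Rigollet, P. (2020). Optimal rates of estimation for
multi-reference alignment. {\it Math. Stat. Learn.} 2, 25--75.

Cheng, F. (2005). Asymptotic distributions of error density and distribution function estimators
in nonparametric regression. {\it J. Statist. Plann. Inference} 128, 327--349.

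Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error.
{\it Bernoulli} 14, 562--579.

Devroye, L., Felber, T., Kohler, M. and Krzy\.zak, A. (2012). $L_1$-consistent estimation of the
density of residuals in random design regression models. {\it Statist. Probab. Lett.} 82,
173--179.

Efromovich, S. (2005). Estimation of the density of regression errors. {\it Ann. Statist.} 33,
2194--2227.

F\'eray, V., M\'eliot, P.-L. and Nikeghbali, A. (2016). {\it Mod-$\phi$ Convergence: Normality
Zones and Precise Deviations.} Springer.

Ga\"iffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design.
{\it Math. Methods Statist.} 14, 1--27.

Gy\"orfi, L. and Walk, H. (2013). Rate of convergence of the density estimation of regression
residual. {\it Stat. Risk Model.} 30, 55--74.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under
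information loss. {\it Ann. Statist.} 16, 483--520.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a
regression function. {\it Probab. Theory Related Fields} 113, 221--253.

Nemirovsky, A. S. and Yudin, D. B. (1983). {\it Problem Complexity and Method Efficiency in
Optimization.} Wiley.

Plancade, S. (2009). Estimation of the density of regression errors by pointwise model selection.
{\it Math. Methods Statist.} 18, no.~4.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions
and minimax estimation of nonlinear functionals. {\it IMS Collections} 2, 335--421.

Samb, R. (2011). Nonparametric kernel estimation of the probability density function of regression
errors using estimated residuals. arXiv:1108.1945.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric
regression with random design. {\it Ann. Statist.} 48, 3589--3618.

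Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain
classes of functions. {\it Soviet Math. Dokl.} 4, 240--243.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function
estimation in nonparametric regression. {\it Ann. Statist.} 36, 646--664.

\endgroup
\end{document}
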